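# Near-Optimal Robustness via Purified Representations: The Price of Clean Downstream Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing et al. (2024) explain how downstream tasks inherit adversarial robustness: if each hidden node learns a single feature, a cleanly trained head resists small attacks. We ask how this inherited robustness compares with the best that any predictor can achieve on the same task. We answer the question for linear regression tasks on $d$ i.i.d. symmetric features, under $\mathcal L_2$ attacks of any radius. (i) Purification costs only a constant: on every task, purified two-layer networks come within a universal factor of the optimal adversarial loss over all measurable predictors. (ii) Clean training of the head can cost much more. For the best frozen representation, the worst-case factor is $\Theta(d^{2/3})$. It is $\Theta(\sqrt d)$ if the competitor must withstand a radius larger by any fixed factor. The lower bounds hold for every architecture, and purified representations attain the upper bounds. Training the head adversarially restores a constant factor.

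## 1 Introduction

Robust pre-training lets many users share the cost of adversarial training. A provider trains one representation, and each user fits a linear head on clean data (Shafahi et al., 2019).

Xing et al. (2024) justify this practice in a sparse coding model through *feature purification*. They show that the adversarial loss favors hidden nodes that learn one feature each, and that clean heads on such nodes stay robust. Their analysis compares networks within a restricted class, and uses attacks much smaller than an active feature.

A user has another option, which is to ignore the representation and train an arbitrary robust predictor for the task. We ask how much the user loses by inheriting robustness instead. A loss could come from the purified architecture or from the clean head, and we determine the size of each.

(1) We prove that purified two-layer networks attain the optimal adversarial loss up to a universal constant. The constant does not depend on the dimension, feature distribution, noise level, task or radius. (Section 4)

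(2) We prove that the worst-case price of a clean head is $\Theta(d^{2/3})$ at equal radii, and $\Theta(\sqrt d)$ with any fixed slack in the radius. The price is constant if all features matter comparably, or if the head is trained adversarially. (Sections 5.1 and 5.2)

(3) For sparse categorical features, we compute the optimal loss of every task, and the price, up to constants. The price jumps when the attack becomes large enough to create one feature. (Section 5.3)

## 2 Related Works

**Feature purification.** Allen-Zhu and Li (2020) introduce purification by studying the trajectory of adversarial training. Xing et al. (2024), whose model we use, study minimizers, contrastive pre-training and downstream tasks. Neither work compares purified networks with all predictors for general feature distributions and radii. Thresholding and quantizing sparse codes, as we do in our examples, is a known defense (Bakiskan et al., 2021).

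**Robust transfer.** Nern et al. (2022) bound the robustness of a linear head by that of its representation. Hua et al. (2023) compare clean and adversarial fine-tuning empirically. To our knowledge, the loss ratio between the best clean-head pipeline and the best task-specific predictor has not been studied.

**Adversarial regression.** Javanmard et al. (2020), Xing et al. (2020) and Dohmatob and Scetbon (2023) characterize optimal *linear* predictors for *Gaussian* features. Their optimal coefficients already depend nonlinearly on the task, and our formula (4) resembles the variational formula in the last of these works. Bahmani (2024) gives general lower bounds through local sharpness. Our comparison class contains all measurable predictors, and our bounds match.

**Duality.** Our proof of (1) follows the strategy of Polyanskiy and Wu (2019). Extending Donoho and Liu (1991), they dualize a $\chi^2$ two-point bound to obtain additive estimators. Transport lower bounds on adversarial risk appear in Bhagoji et al. (2019) and Pydi and Jog (2020), and penalized attacks appear in Sinha et al. (2018). The new step is Lemma A.1. It passes from a transport budget in expectation to the attacker's hard budget without changing the radius.

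## 3 Model Setups

We write $\|\cdot\|_q$ for vector norms and $\|\cdot\|$ for the $L^2$ norm. Constants $C,c>0$, and those implicit in $\asymp$, are universal unless they carry a subscript.

### 3.1 Data Generation Model

We observe $Z=MX+\xi\in\mathbb R^d$, where $M$ is orthogonal. A *task* is a vector $\theta\in\mathbb R^d$, and its target is $\theta^\top X$.

**Assumption 3.1.** The features $X_i$ are i.i.d. and symmetric, with $0<\mathbb EX_i^2<\infty$. The noise $\xi\sim N(0,\zeta^2I_d/d)$ is independent of $X$, and $\zeta\ge0$.

This includes the sparse coding features of Xing et al. (2024). Since $\mathcal L_2$ attacks are rotation invariant, we write predictors as functions of $V=M^\top Z$. The pairs $\omega_i=(X_i,V_i)$ are i.i.d. with a symmetric law $\mu$.

### 3.2 Two-Layer Neural Network

As in Xing et al. (2024), a network has the form
$$f(v)=\sum_{h=1}^H\sigma(v^\top U_h,b_h),\qquad \sigma(t,b)=t\,1\{|t|\ge b\}.$$
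Its weights on the observed data are $W_h=MU_h$. It is **purified** if $\|U_h\|_0\le1$ for every $h$.

A *representation* is any Borel map $\Phi$ into a Euclidean space with $\mathbb E\|\Phi(V)\|_2^2<\infty$. We call it purified if each output is a purified network that depends on a single coordinate of $v$.

### 3.3 Adversarial Loss

For $\epsilon>0$, define
$$R_\epsilon(f,\theta)=\Big\|\sup_{\|\delta\|_2\le\epsilon}|f(V+\delta)-\theta^\top X|\Big\|,\qquad N_\epsilon(\theta)=\inf_{f\text{ Borel}}R_\epsilon(f,\theta).$$
Thus $R_\epsilon^2$ is the adversarial square loss against the noiseless target, and $N_\epsilon^2$ is its optimal value. We omit $\epsilon$ when it is clear. For an integer $j\le d$, we write $N_j$ for the value of $N$ at $e_1+\dots+e_j$.

Since $R$ is jointly sublinear in $(f,\theta)$, the function $N$ is a seminorm. It is invariant under permutations and sign changes, so it is nondecreasing in each $|\theta_i|$. Let $\theta_j^*$ be the $j$th largest of the $|\theta_i|$. Monotonicity and averaging over permutations give
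$$N(\theta)\ge N_j\theta_j^*,\qquad N(\theta)\ge N_d\|\theta\|_1/d\ge N_j\|\theta\|_1/d.\tag{1}$$

## 4 Optimality of Feature Purification

A general predictor can inspect all coordinates to infer where the attacker has spent its budget. A purified network treats each coordinate separately. The following theorem shows that this restriction costs little.

**Theorem 4.1.** Under Assumption 3.1, for every $\theta$ and $\epsilon>0$,
$$\inf_{f\text{ purified}}R_\epsilon(f,\theta)\le34\,N_\epsilon(\theta).$$

**Intuition.** If every purified network fails, duality produces two small tilts of each feature distribution. The tilts give different mean targets, and one is cheap to transport to the other. By independence, their products remain close to the data distribution.

The transport is cheap only on average, so it need not be a legal attack. We cut it at random places into legal attacks and show that the intermediate points are still typical. Then every predictor must fail. The proof is in Appendix A.

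**Independence is needed.** Let $d\ge4$ be even, and let $X$ be uniform on the sign vectors with $\prod_iX_i=1$. Take $\zeta=0$, $\epsilon=1$ and $\theta=e_1$. Distinct data points are at distance at least $2\sqrt2$, so $N(\theta)=0$. If the attacker sets the first coordinate to zero, the output of any purified network is uncorrelated with $X_1$, and its loss is at least 1. Hence even $(d-1)$-wise independence does not suffice.

## 5 Robustness in Downstream Tasks

Given a frozen representation $\Phi$, clean training returns the minimum-norm least-squares head
$$a_\theta=\big(\mathbb E\,\Phi(V)\Phi(V)^\top\big)^{+}\,\mathbb E\big[\Phi(V)X^\top\big]\theta.\tag{2}$$
Independent centered noise in the training labels does not change (2). From now on we assume $N_1>0$, since otherwise every task has optimal loss zero.

For $\tau\ge1$, the **price of inheritance** $\kappa_\tau$ is the infimum of all $K$ for which some representation satisfies
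$$R_\epsilon(a_\theta^\top\Phi,\theta)^2\le K\,N_{\tau\epsilon}(\theta)^2\quad\text{for all }\theta.\tag{3}$$
The representation may depend on the data distribution, $\epsilon$ and $\tau$. When $\tau>1$, the task-specific competitor faces a stronger attacker.

### 5.1 When the Price Is Constant

**Proposition 5.1.** Under Assumption 3.1, the following hold.

(1) Some purified representation with $d$ outputs satisfies, for all $\theta\neq0$,
$$R(a_\theta^\top\Phi,\theta)\le C\,\frac{d\|\theta\|_\infty}{\|\theta\|_1}\,N(\theta).$$

(2) Some purified representation with at most $d(1+\log_2d)$ outputs satisfies $\inf_aR(a^\top\Phi,\theta)\le CN(\theta)$ for all $\theta$.

Part (1) covers tasks with all $|\theta_i|=\Theta(1)$, which is the condition Xing et al. (2024) impose on their pre-training task. For these tasks, inherited robustness is near-optimal at every radius. Part (2) shows that an adversarially trained head is near-optimal on all tasks.

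### 5.2 The Price of a Clean Head

**Intuition.** Each output of a purified representation must decide how to treat ambiguous values of its feature. The right decision depends on how many features the task uses. A decision tuned to $j$ features can lose a factor $j$ on single-feature tasks and a factor $(d/j)^2$ on dense tasks. These balance at $j=d^{2/3}$. Slack in the radius leaves room to smooth the outputs, which reduces the second factor to $d/j$.

**Theory.** Both balances are optimal among all representations.

**Theorem 5.2.** Let $d\ge4$.

(1) Under Assumption 3.1, $\kappa_1\le Cd^{2/3}$. For every $1\le k\le d/3$, there is an instance with $\Theta(k)$ active features on average and $\kappa_1\ge k^{2/3}/25$.

(2) Let $\tau>1$. Under Assumption 3.1, $\kappa_\tau\le C_\tau\sqrt d$. There is an instance with $\sqrt d$ active features on average and $\kappa_\tau\ge c_\tau\sqrt d$.

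Purified representations with $d$ outputs attain both upper bounds.

### 5.3 Sparse Categorical Features

**Theorem 5.3.** Let $X_i\in\{0,\pm1/\sqrt k\}$ with $P(X_i\ne0)=k/d\le1/2$, and let $\zeta=0$. For $\epsilon\sqrt k\ge1/2$,
$$N(\theta)\asymp\min_{u+u'=\theta}\Big\{\frac{\|u\|_2}{\sqrt d}+\epsilon^2\sqrt k\,\|u'\|_\infty\Big\}.\tag{4}$$
If $1/2\le\epsilon\sqrt k\le1-\eta$ for some $\eta>0$, then $\kappa_1\le C_\eta$. If $\epsilon\sqrt k\ge1$, then
$$\kappa_1\asymp1+\min\Big\{d\epsilon^2,\ \frac1{k\epsilon^4}\Big\}.$$

For $\epsilon\sqrt k<1/2$, rounding recovers $X$ exactly. The attacks in Xing et al. (2024) satisfy $\epsilon\sqrt k\to0$, so their conclusion is consistent with ours. At $\epsilon\sqrt k=1$, however, the price is of order $\min\{k,d/k\}$.

### 5.4 Discussion

The lower bounds use only that the downstream predictor is linear in $\theta$. They therefore also cover ridge regression with a fixed penalty, and gradient descent on the head from zero with a fixed schedule. Neither a larger model nor a different pre-training objective avoids them.

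In Table 1 of Xing et al. (2024), an adversarial head raises robust accuracy from 0.429 to 0.484 after supervised adversarial pre-training. Our results show that, in regression, a gap of this kind can persist for the best possible representation.

All our statements concern population losses, and the constants are not optimized. Theorem 4.1 does not assert that every minimizer is purified, or that a particular optimizer finds one. The instance in Theorem 5.2(1) uses a narrow range of radii, and part (2) shows that such sensitivity is necessary for a price above order $\sqrt d$.

## 6 Conclusion

For i.i.d. symmetric features, purified networks are as robust as arbitrary predictors up to a constant. One frozen purified representation serves all linear tasks if the head is trained adversarially. With a clean head, the unavoidable worst-case factor is $\Theta(d^{2/3})$, or $\Theta(\sqrt d)$ with slack in the radius. Classification losses and overcomplete dictionaries remain open.

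## References

Allen-Zhu, Z. and Li, Y. (2020), "Feature purification: How adversarial training performs robust deep learning," arXiv:2005.10190.

Bahmani, S. (2024), "A fundamental accuracy–robustness trade-off in regression and classification," arXiv:2411.05853.

Bakiskan, C., Cekic, M., Sezer, A. D., and Madhow, U. (2021), "Sparse coding frontend for robust neural networks," arXiv:2104.05353.

Bhagoji, A. N., Cullina, D., and Mittal, P. (2019), "Lower bounds on adversarial robustness from optimal transport," *NeurIPS*.

Dohmatob, E. and Scetbon, M. (2023), "Robust linear regression: Phase-transitions and precise tradeoffs for general norms," arXiv:2308.00556.

Donoho, D. L. and Liu, R. C. (1991), "Geometrizing rates of convergence, II," *Annals of Statistics*, 19.

Fan, K. (1953), "Minimax theorems," *Proceedings of the National Academy of Sciences*, 39.

Hua, A. et al. (2023), "Initialization matters for adversarial transfer learning," arXiv:2312.05716.

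Javanmard, A., Soltanolkotabi, M., and Hassani, H. (2020), "Precise tradeoffs in adversarial training for linear regression," *COLT*.

Nern, L. F., Raj, H., Georgi, M., and Sharma, Y. (2022), "On transfer of adversarial robustness from pretraining to downstream tasks," arXiv:2208.03835.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Pydi, M. S. and Jog, V. (2020), "Adversarial risk via optimal transport and optimal couplings," *ICML*.

Shafahi, A. et al. (2019), "Adversarially robust transfer learning," arXiv:1905.08232.

Sinha, A., Namkoong, H., and Duchi, J. (2018), "Certifying some distributional robustness with principled adversarial training," *ICLR*.

Villani, C. (2003), *Topics in Optimal Transportation*, American Mathematical Society.

Xing, Y., Lin, X., Song, Q., Xu, Y., Zeng, B., and Cheng, G. (2024), "Better representations via adversarial training in pre-training: A theoretical perspective," *AISTATS*, arXiv:2401.15248.

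Xing, Y., Zhang, R., and Cheng, G. (2020), "Adversarially robust estimate and risk analysis in linear regression," arXiv:2012.10278.

---

# Appendix

The appendix has three parts:

- Section A proves Theorem 4.1.
- Section B proves Proposition 5.1 and the upper bounds in Theorem 5.2.
- Section C proves the lower bounds in Theorem 5.2, and Theorem 5.3.

Scaling $X$, $V$ and $\epsilon$ by a common factor preserves all loss ratios, and we do so freely.

## A Proof for Section 4

We use two standard results.

- **Kantorovich duality** (Villani, 2003, Theorem 1.3). Let $c:\mathbb R^2\to[0,\infty]$ be lower semicontinuous. The minimum expected cost over couplings of $P$ and $Q$ equals the supremum of $\int\alpha\,dP-\int\beta\,dQ$ over bounded continuous $\alpha,\beta$ with $\alpha(v)-\beta(v')\le c(v,v')$.
- **Minimax theorem** (Fan, 1953). Let $F$ be a real function on the product of a compact convex set and a convex set. If $F$ is affine in each argument and continuous in the first, then $\max\inf F=\inf\max F$.

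### A.1 A Transport Inequality

Let $c(v,v')=(v-v')^2/(4\epsilon^2)$ if $|v-v'|\le2\epsilon$, and $c(v,v')=\infty$ otherwise. Let $\mathcal P$ be the set of tuples $p=(p_1,\dots,p_d)$ of probability densities with respect to $\mu$ such that $\sum_i\|p_i-1\|^2\le1/2$. Write $\mathbb E_p$ for expectation under $\bigotimes_ip_i\mu$.

**Lemma A.1.** Let $p,q\in\mathcal P$, and let $\pi_i$ be a coupling of $p_i\mu$ and $q_i\mu$. If $T=\sum_i\mathbb E_{\pi_i}c(V_i,V_i')$ is finite, then
$$\mathbb E_p\theta^\top X-\mathbb E_q\theta^\top X\le8\sqrt e\,(1+T)\,N(\theta).$$

*Proof.* Fix $f$ with $R(f,\theta)<\infty$. The supremum in the definition of $R$ is universally measurable. It therefore has a Borel majorant $r(\omega)\in[0,\infty]$ with $\|r\|=R(f,\theta)$, where the norm is taken under $\mu^{\otimes d}$.

If $\sum_ic(v_i,v_i')\le1$, the midpoint of $v$ and $v'$ is a legal attack on both points. Hence
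$$\theta^\top(x-x')\le r(\omega)+r(\omega').\tag{5}$$

**Random cuts.** Draw $(\omega_i,\omega_i')\sim\pi_i$ independently, and put $c_i=c(V_i,V_i')\in[0,1]$. Define the hybrids
$$H_t=(\omega_1',\dots,\omega_t',\omega_{t+1},\dots,\omega_d).$$
Place half-open intervals of lengths $c_1,\dots,c_d$ end to end. Draw an independent uniform $u\in[0,1]$, and mark $t$ if its interval meets $u+\mathbb Z$. Given the data, $t$ is marked with probability $c_t$. Every run of unmarked indices has total cost at most 1.

Cut the path $H_0,\dots,H_d$ just before and just after each marked index. Inequality (5) applies to every piece. Summing over pieces and averaging over $u$ gives
$$\theta^\top(X-X')\le r(H_0)+r(H_d)+2\sum_tc_t\big(r(H_{t-1})+r(H_t)\big).\tag{6}$$

**Distribution of the cut points.** Put $\chi_i^2=\|p_i-1\|^2+\|q_i-1\|^2$, so that $\sum_i\chi_i^2\le1$. For $\ell,\ell'\in\{p_i,q_i\}$ we have $\int\ell\ell'\,d\mu\le1+\chi_i^2$. By Cauchy–Schwarz, $\mathbb Er(H_0)$ and $\mathbb Er(H_d)$ are each at most $\sqrt e\|r\|$.

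Let $h_t=q_t\cdot\mathbb E[c_t\mid\omega_t'=\cdot\,]$. Then $\mathbb E\sum_tc_tr(H_t)=\int rD\,d\mu^{\otimes d}$, where
$$D(\omega)=\sum_th_t(\omega_t)\prod_{i<t}q_i(\omega_i)\prod_{i>t}p_i(\omega_i).$$
For $\ell\in\{p_t,q_t\}$,
$$\int h_t\ell\,d\mu\le\mathbb Ec_t+\|h_t\|\chi_t\le\mathbb Ec_t+\tfrac12\|h_t\|^2+\tfrac12\chi_t^2.$$
Since $0\le h_t\le q_t$, the choice $\ell=q_t$ gives $\|h_t\|^2\le b_t:=2\mathbb Ec_t+\chi_t^2$. Substituting back gives $\int h_t\ell\,d\mu\le b_t$ for both choices of $\ell$.

Let $b=\sum_tb_t\le2T+1$. Expanding $D^2$ and integrating each coordinate separately yields
$$\|D\|^2\le e(b+b^2)\le e(2T+3/2)^2.$$
The terms with $H_{t-1}$ obey the same bound, using $h_t=p_t\cdot\mathbb E[c_t\mid\omega_t=\cdot\,]$. So the right side of (6) has expectation at most $\sqrt e\|r\|(2+8T+6)$. Take the infimum over $f$. ∎

### A.2 Construction of the Purified Network

**Lemma A.2.** Let $\Lambda>34N(\theta)$. There are odd bounded continuous functions $g_i$ and bounded continuous functions $w_i\ge0$ on $\mathbb R$ such that

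(a) $R\big(\sum_ig_i(v_i),\theta\big)\le\Lambda$;

(b) $|g_i(v+t)-g_i(v)|\le w_i(v)+\Lambda t^2/\epsilon^2$ for all $v$ and $|t|\le\epsilon$;

(c) $\|\sum_iw_i(V_i)\|\le\Lambda$.

*Proof.* Put $\lambda=\Lambda/(1+\sqrt2)$, so that $\lambda>8\sqrt eN(\theta)$.

**Duality.** Consider all bounded continuous $\alpha_i,\beta_i$ with $\alpha_i(v)-\beta_i(v')\le\lambda c(v,v')$. Set
$$A=\theta^\top X-\sum_i\alpha_i(V_i),\qquad B=\sum_i\beta_i(V_i)-\theta^\top X,\qquad F=\mathbb E_pA+\mathbb E_qB.$$
Fix $p,q\in\mathcal P$, and let $T$ be the sum over $i$ of the optimal costs between the two laws of $V_i$. Couplings of these laws extend to couplings of $p_i\mu$ and $q_i\mu$, by drawing $X_i$ and $X_i'$ from their conditional laws. Kantorovich duality and Lemma A.1 give
$$\inf_{\alpha,\beta}F=\mathbb E_p\theta^\top X-\mathbb E_q\theta^\top X-\lambda T\le8\sqrt eN(\theta).$$
If $T=\infty$, the infimum is $-\infty$ and the bound still holds.

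The set $\mathcal P^2$ is convex and weakly compact in $L^2$, and $F$ is weakly continuous on it. By the minimax theorem, some $\alpha,\beta$ satisfy $\sup_p\mathbb E_pA+\sup_q\mathbb E_qB\le\lambda$. After adding a common constant to $\alpha_1$ and $\beta_1$, each supremum is at most $\lambda/2$.

**From tilted means to $L^2$ bounds.** Put $\bar A=A-\lambda/2$ and $\bar B=B-\lambda/2$. We claim that
$$\mathbb E\bar A+\|\bar A_+\|/\sqrt2\le0.\tag{7}$$
This is clear if $\bar A_+=0$ almost surely. Otherwise, let $L$ be the probability density proportional to $1+\bar A_+/(\sqrt2\|\bar A_+\|)$. Its variance is at most $1/2$.

Let $p_i=\mathbb E[L\mid\omega_i]$. By independence, the functions $p_i-1$ are projections of $L-1$ onto mutually orthogonal subspaces, so $p\in\mathcal P$. Since $\bar A$ is a sum of functions of single coordinates, $\mathbb E[L\bar A]=\mathbb E_p\bar A\le0$. This proves (7).

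The same inequality holds for $\bar B$. Also $A+B=\sum_iw_i(V_i)$, where $w_i=\beta_i-\alpha_i\ge0$. Adding the two inequalities gives $\|\bar A_+\|+\|\bar B_+\|\le\sqrt2\lambda$. Thus $\Gamma=\lambda+\bar A_++\bar B_+$ satisfies $\|\Gamma\|\le\Lambda$. Part (c) follows from $A+B\le\Gamma$.

**The predictor.** Define the bounded continuous functions
$$g_i(z)=\min_{|s|\le\epsilon}\Big\{\beta_i(z+s)+\frac{\lambda s^2}{2\epsilon^2}\Big\}.$$
For $|t|\le\epsilon$,
$$\alpha_i(v)-\frac{\lambda t^2}{2\epsilon^2}\le g_i(v+t)\le\beta_i(v)+\frac{\lambda t^2}{2\epsilon^2}.$$
The upper bound takes $s=-t$. The lower bound uses $c(v,v+t+s)\le(t^2+s^2)/(2\epsilon^2)$. These bounds imply (b). Summing them over $i$ shows that the attacked error is at most $\max(A,B)+\lambda/2\le\Gamma$, which gives (a).

Finally, replace $g_i$ by its odd part and $w_i$ by its even part. Symmetry of $\mu$ and convexity preserve (a)–(c). ∎

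*Proof of Theorem 4.1.* For an odd bounded continuous $g$, define
$$g^{(n)}(z)=\sum_{l=1}^{n^2}\frac nl\,g\Big(\frac ln\Big)\Big[\sigma\Big(z,\frac ln\Big)-\sigma\Big(z,\frac{l+1}n\Big)\Big].$$
These functions are odd and bounded by $2\sup|g|$. They converge to $g$ locally uniformly, because $g$ is continuous and $g(0)=0$. By dominated convergence,
$$\Big\|\sup_{|t|\le\epsilon}|g^{(n)}-g|(V_1+t)\Big\|\to0.\tag{8}$$
Since $s\,\sigma(z,b)=\sigma(sz,|s|b)$, the function $\sum_ig_i^{(n)}(v_i)$ is a purified network. Apply Lemma A.2(a), let $n\to\infty$, and let $\Lambda\downarrow34N(\theta)$. ∎

## B Proof of the Downstream Upper Bounds

### B.1 Some Lemmas

Call an odd bounded continuous function $\varphi$ a **$(\lambda,b)$-profile** if there is a Borel function $w\ge0$ with
$$|\varphi(v+t)-\varphi(v)|\le w(v)+\lambda t^2/\epsilon^2\quad\text{for all }v\text{ and }|t|\le\epsilon,$$
$$\mathbb Ew(V_1)\le\lambda b,\qquad\mathbb Ew(V_1)^2\le\lambda^2b,\qquad\mathbb E(\varphi(V_1)-X_1)^2\le\lambda^2b.$$

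**Lemma B.1.**

(i) If $\psi_i$ is a $(\lambda_i,b_i)$-profile for each $i$ with $\theta_i\neq0$, then
$$R\Big(\sum_i\theta_i\psi_i(v_i),\theta\Big)\le2\max_i|\theta_i|\lambda_i+2\sum_i|\theta_i|\lambda_ib_i.$$

(ii) For each $\theta\ne0$ there are $b_i\ge0$ with $\sum_ib_i\le1$, such that a $(105N(\theta)/|\theta_i|,b_i)$-profile exists whenever $\theta_i\ne0$.

(iii) For each $j\le d$ there is a $(105N_j,1/j)$-profile, which we denote by $\varphi_j$. Every $(\lambda,1/j)$-profile has $\lambda\ge N_j/4$.

*Proof.* (i) Let $m$ be the maximum and $s$ the sum on the right side. The attacked error is at most
$$\Big|\sum_i\theta_i(\psi_i(V_i)-X_i)\Big|+\sum_i|\theta_i|w_i(V_i)+m.$$
The first sum has independent centered terms, so its norm is at most $\sqrt{ms}$. The second has mean at most $s$ and variance at most $ms$. The total is at most $m+s+2\sqrt{ms}\le2(m+s)$.

(ii) Apply Lemma A.2 with $\Lambda=35N(\theta)$, and set
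$$3b_i=\frac{\mathbb Ew_i(V_i)}\Lambda+\frac{\mathbb Ew_i(V_i)^2}{\Lambda^2}+\frac{\mathbb E(g_i(V_i)-\theta_iX_i)^2}{\Lambda^2}.$$
Each of the three terms sums over $i$ to at most 1. For the first two, use (c) and $w_i\ge0$. For the third, use (a) and independence of the centered errors. By (b), $g_i/\theta_i$ is the required profile.

(iii) Apply (ii) and (i) to $\theta=e_1+\dots+e_j$. In (ii), some $i\le j$ has $b_i\le1/j$. ∎

**Lemma B.2.** $N_j\le16\sqrt j\,N_1$.

*Proof.* Scale so that $\epsilon=1$. Fix $\rho>N_1$ and put $\lambda=\rho\sqrt j$. Take a predictor for $e_1$ with $R<\rho$, and freeze its other inputs at suitable values. By Fubini's theorem, this gives a univariate $g$ such that $r_i=\sup_{|t|\le1}|g(V_i+t)-X_i|$ satisfies $\|r_i\|\le\rho$.

Let $G$ interpolate $g$ linearly on the grid $\frac12\mathbb Z$. On $[V_i-\frac12,V_i+\frac12]$, the function $G$ is $4r_i$-Lipschitz and stays within $r_i$ of $X_i$. Let $\tilde g(z)$ be the point of $[g(z)-2\lambda,g(z)+2\lambda]$ nearest to $G(z)$. For $|t|\le1$,
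$$|\tilde g(V_i+t)-G(V_i)|\le4r_i|t|+8\lambda t^2+2r_i1\{r_i>\lambda\}.$$
To check this, consider three cases.

- If $|t|>1/2$, the left side is at most $2r_i+2\lambda$.
- If $|t|\le1/2$ and $r_i\le\lambda$, then $\tilde g(V_i+t)=G(V_i+t)$.
- If $|t|\le1/2$ and $r_i>\lambda$, the left side is at most $2r_i$, since $\tilde g$ lies between $g$ and $G$.

Let $m=\mathbb E(G(V_1)-X_1)$. The predictor $\sum_{i\le j}(\tilde g(v_i)-m)$ has attacked error at most
$$\Big|\sum_{i\le j}(G(V_i)-X_i-m)\Big|+4\Big(\sum_{i\le j}r_i^2\Big)^{1/2}+8\lambda+2\sum_{i\le j}r_i1\{r_i>\lambda\}.$$
The last sum has mean at most $j\rho^2/\lambda=\lambda$ and variance at most $\lambda^2$. The whole expression therefore has norm at most $(1+4+8+2\sqrt2)\lambda<16\lambda$. Let $\rho\downarrow N_1$. ∎

**Lemma B.3.** Let $\varphi$ be odd, bounded and continuous, and put $f_\theta(v)=\sum_i\theta_i\varphi(v_i)$. Some purified representation with $d$ outputs satisfies $R(a_\theta^\top\Phi,\theta)\le6R(f_\theta,\theta)$ for all $\theta$.

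*Proof.* By (1), $R(f_\theta,\theta)\ge N_1\|\theta\|_1/d$. So (8) lets us replace $\varphi$ by a finite sum of gates, while increasing every $R(f_\theta,\theta)$ by a factor of at most $6/5$. It remains to lose at most a factor 5.

Suppose $\|\varphi(V_1)\|\ge\|X_1\|/2$, and take $\Phi(v)=(\varphi(v_i))_{i\le d}$. Then (2) gives $a_\theta=\gamma\theta$ with $|\gamma|\le2$. The clean error of $\gamma f_\theta$ is at most that of $f_\theta$, hence at most $R(f_\theta,\theta)$. The attack adds at most $2|\gamma|R(f_\theta,\theta)$.

Otherwise, take $\Phi=0$. Its error is $\|\theta\|_2\|X_1\|\le2\|\theta\|_2\|X_1-\varphi(V_1)\|\le2R(f_\theta,\theta)$. ∎

### B.2 Proof at Equal Radii

*Proof of the upper bound in Theorem 5.2(1).* Lemma B.1, followed by (1) and Lemma B.2, gives
$$R\Big(\sum_i\theta_i\varphi_j(v_i),\theta\Big)\le210N_j\Big(\|\theta\|_\infty+\frac{\|\theta\|_1}j\Big)\le210\Big(16\sqrt j+\frac dj\Big)N(\theta).\tag{9}$$
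Take $j=\lceil d^{2/3}\rceil$, apply Lemma B.3, and square. ∎

*Proof of Proposition 5.1.* For part (1), the first inequality in (9) with $j=d$ gives the bound $420N_d\|\theta\|_\infty$. Now apply (1) and Lemma B.3.

For part (2), use the outputs $\varphi_j(v_i)$ for all $i$ and all powers of two $j\le d$. Given $\theta\ne0$, take $b_i$ from Lemma B.1(ii). Let $j_i$ be the largest power of two not exceeding $\min(d,1/b_i)$. Then $\sum_i1/j_i\le2\sum_i(b_i+1/d)\le4$.

Since $b_i\le1/j_i$, parts (ii) and (iii) of Lemma B.1 give $|\theta_i|N_{j_i}\le420N(\theta)$. By part (i), the predictor $\sum_i\theta_i\varphi_{j_i}(v_i)$ has $R\le CN(\theta)$. Replace each $\varphi_j$ by a sum of gates, as in Lemma B.3. ∎

### B.3 Proof with Slack in the Radius

*Proof of the upper bound in Theorem 5.2(2).* Scale so that $\epsilon=1$. In this proof, $N$, $N_j$ and profiles refer to radius $\tau$. Take $j=\lceil\sqrt d\rceil$, $\lambda=105N_j$ and $\varphi=\varphi_j$. Then $|\varphi(v+t)-\varphi(v)|\le w(v)+\lambda t^2$ for $|t|\le\tau$.

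**Smoothing.** We clip the coefficients in the Faber–Schauder expansion of $\varphi$. Let $h_l=(\tau-1)2^{-l}$, and let $G_l$ interpolate $\varphi$ linearly on $h_l\mathbb Z$. On each cell of this grid, $G_{l+1}-G_l$ is a tent. Scale down any tent whose absolute height exceeds $10\lambda h_l^2$ to that height, and call the resulting function $D_l$.

The function $\psi=G_0+\sum_{l\ge0}D_l$ is odd, bounded and continuous. The tail $T_L=\sum_{l\ge L}D_l$ is bounded by $14\lambda h_L^2$ and is $40\lambda h_L$-Lipschitz.

Fix $v$ and $0<|t|\le1$. Let $I$ be the segment from $v$ to $v+t$, and put $u=|t|+\sqrt{w(v)/\lambda}$. Every level-$l$ cell meeting $I$ lies within $|t|+h_l\le\tau$ of $v$. On such a cell,
$$|\varphi-\varphi(v)|\le5\lambda\max(u,h_l)^2.\tag{10}$$
If $u\le h_0$, choose $L$ with $h_L/2<u\le h_L$. Otherwise take $L=0$. By (10), no tent of level $l<L$ meeting $I$ was changed, so $\psi=G_L+T_L$ on $I$.

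In both cases $h_L\le2u$. By (10), the slope of $G_L$ on $I$ is at most $20\lambda u+10\lambda u^2/h_0$ in absolute value. Hence
$$|\psi(v)-\varphi(v)|\le C\lambda u^2,\qquad|\psi(v+t)-\psi(v)|\le C_\tau\lambda(u+u^2)|t|.$$
Let $t\to0$ in the first bound, and put $S=\sqrt{\lambda w}+w$. We obtain
$$|\psi-\varphi|\le Cw,\qquad|\psi(v+t)-\psi(v)|\le C_\tau\big(\lambda t^2+S(v)|t|\big).$$

**Adversarial loss.** The profile conditions give $\|S(V_1)\|\le2\lambda/\sqrt j$ and $\|\psi(V_1)-X_1\|\le C\lambda/\sqrt j$. The clean errors are independent and centered. For $\|\delta\|_2\le1$, we also have $\sum_i|\theta_i|S(V_i)|\delta_i|\le(\sum_i\theta_i^2S(V_i)^2)^{1/2}$. Therefore
$$R_\epsilon\Big(\sum_i\theta_i\psi(v_i),\theta\Big)\le C_\tau N_j\Big(\|\theta\|_\infty+\frac{\|\theta\|_2}{\sqrt j}\Big).$$
By (1) and Lemma B.2, $N_j\|\theta\|_\infty\le16\sqrt jN(\theta)$, and
$$N_j^2\|\theta\|_2^2\le N_j^2\big(j\|\theta\|_\infty^2+d(\theta_j^*)^2\big)\le(256j^2+d)N(\theta)^2.$$
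Since $d\le j^2$, we get $R_\epsilon\le C_\tau\sqrt jN(\theta)$. Apply Lemma B.3 at radius $\epsilon$ and square. ∎

## C Proof of the Lower Bounds and Theorem 5.3

By (2), every clean-head predictor has the form $\theta^\top\phi(v)$ for a single map $\phi:\mathbb R^d\to\mathbb R^d$. We prove the lower bounds for every such map. Throughout, $\zeta=0$, and we scale the features by $\sqrt k$ so that they are integers.

### C.1 Proof of the Lower Bound in Theorem 5.2(1)

**Construction.** Let $m=k^{1/3}$ and $1-1/d\le\epsilon^2<1$. Take symmetric $X_i\in\{0,\pm1,\pm2\}$ with
$$P(|X_i|=2)=k/d,\qquad P(|X_i|=1)=m/d.$$
The predictor $2\,\mathrm{sgn}(v_i)1\{|v_i|\ge1\}$ is exact unless $|X_i|=1$, in which case its error is 1. So $N(e_i)^2\le m/d$. Rounding to the nearest integer has error at most $4\delta_i^2$ in coordinate $i$. So $N(\theta)\le4$ for every $\theta\in\{\pm1\}^d$.

Suppose $\phi$ satisfies (3) with $\tau=1$. For a sign vector $\theta$, define
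$$S_\theta(x)=x+\frac1d\sum_{l:|x_l|=1}\theta_le_l.$$

**Single-feature tasks.** Let $|x_i|=1$ and $x'=x+\theta_ie_i$. The map $x\mapsto x'$ is injective, and $P(X=x')\ge(k/m)P(X=x)$. Moreover,
$$\|S_\theta(x)-x'\|_2^2\le(1-1/d)^2+(d-1)/d^2=1-1/d.$$
So $S_\theta(x)$ is a legal attack on $x'$. Applying (3) to $e_i$ gives
$$\frac km\,\mathbb E\Big[\big(\phi_i(S_\theta(X))-X_i-\theta_i\big)^21\{|X_i|=1\}\Big]\le\frac{Km}d.$$
By Cauchy–Schwarz and $m^3=k$,
$$\mathbb E\Big[\theta_i\big(\phi_i(S_\theta(X))-X_i\big)1\{|X_i|=1\}\Big]\ge\frac{m-\sqrt K}d.\tag{11}$$

**Dense tasks.** Now draw $\theta$ uniformly from $\{\pm1\}^d$. When $|X_i|\ne1$, the point $S_\theta(X)$ does not depend on $\theta_i$. That event therefore contributes zero to the mean of $\theta_i(\phi_i(S_\theta(X))-X_i)$. Summing (11) over $i$ gives
$$\mathbb E\,\theta^\top\big(\phi(S_\theta(X))-X\big)\ge m-\sqrt K.$$
Since $\|S_\theta(X)-X\|_2\le d^{-1/2}\le\epsilon$, inequality (3) bounds the left side by $4\sqrt K$. Hence $K\ge m^2/25$. ∎

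### C.2 Proof of Theorem 5.3 and the Lower Bound in Theorem 5.2(2)

Put $\nu=k/d$ and $s=k\epsilon^2\ge1/4$. After scaling, $X_i\in\{0,\pm1\}$ and the radius is $\sqrt s$.

**Optimal loss.** Let $\varphi$ round to the nearest point of $\{0,\pm1\}$. For $x$ in this set, $|\varphi(x+t)-x|\le\min(2|t|,4t^2)$. For any decomposition $\theta=u+u'$, the predictor $\sum_iu_i'\varphi(v_i)$ gives
$$N(\theta)\le\sqrt\nu\|u\|_2+4s\|u'\|_\infty.\tag{12}$$

For the converse, take $\gamma$ with $\|\gamma\|_2\le\sqrt\nu$ and $\|\gamma\|_1\le s$. Let $q_i=1$, and obtain $p_i\mu$ from $\mu$ by moving mass $|\gamma_i|/3$ from 0 to $\mathrm{sgn}(\gamma_i)$. Then $\|p_i-1\|^2\le\gamma_i^2/(3\nu)$, so $p\in\mathcal P$. This transport has cost $T\le1/12$.

Lemma A.1 gives $\theta^\top\gamma\le CN(\theta)$. By norm duality, the maximum of $\theta^\top\gamma$ over such $\gamma$ equals $\min_{u+u'=\theta}\{\sqrt\nu\|u\|_2+s\|u'\|_\infty\}$. This proves (4).

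**Upper bounds on the price.** Let $\theta=u+u'$ attain this minimum. We use three representations. In the last two, the clean head is $a_\theta=\theta$.

- For $\Phi=0$, we have $R\le\sqrt\nu\|u\|_2+\sqrt k\|u'\|_\infty$. So $\kappa_1\le C(1+k/s^2)$.
- For $\Phi_i=\varphi(v_i)$, we have $R\le2\sqrt s\|u\|_2+4s\|u'\|_\infty$. So $\kappa_1\le C(1+s/\nu)$.
- If $\sqrt s\le1-\eta$, take $\Phi_i=\mathrm{sgn}(v_i)1\{|v_i|\ge1-\eta/2\}$. The attacker can only erase active features, and at most $4/\eta^2$ of them. The error is at most $(2/\eta)(\sum_iu_i^2X_i^2)^{1/2}+(4/\eta^2)\|u'\|_\infty$. So $\kappa_1\le C_\eta$.

**Lower bound on the price.** Let $1\le s\le\sqrt k$ and $n=\lfloor s\rfloor$. Suppose $\phi$ satisfies (3) for some $\tau\ge1$, and put $\Delta(x)=\phi(x)-x$. Average the clean loss over all sign vectors, and apply (12) at the larger radius. This gives
$$\mathbb E\|\Delta(X)\|_2^2\le K(4\tau^2s)^2.\tag{13}$$

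Next, let $J$ be a uniform $n$-subset of the coordinates. Let $\theta$ have independent uniform signs on $J$ and zeros elsewhere. Obtain $X'$ from $X$ by replacing each zero coordinate $i\in J$ with $\theta_i$. This is a legal attack, and the zero predictor has loss $\nu n$ at every radius. So (3) gives
$$\sqrt{K\nu n}\ge\mathbb E\,\theta^\top(\phi(X')-X)=n(1-\nu)+\mathbb E\,\theta^\top\Delta(X').\tag{14}$$

Given $X'$, the set $J$ is uniform among the $n$-subsets of its support. Also $\mathbb E[\theta_i\mid J,X']=(1-\nu)X_i'1\{i\in J\}$. Therefore
$$\big\|\mathbb E[\theta\mid X']\big\|_2\le n/\sqrt{\|X'\|_0}.$$

The law of $X'$ has density $L(x)=\nu^{-n}P(J\subseteq\mathrm{supp}\,x)$ with respect to that of $X$. Let $J'$ be an independent copy of $J$. Given that all coordinates in $J\cup J'$ are active, $\|X\|_0$ stochastically dominates $1+\mathrm{Bin}(d-1,\nu)$, whose reciprocal has mean at most $1/k$. With the convention $0/0=0$,
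$$\mathbb E\frac{L(X)^2}{\|X\|_0}\le\frac{\mathbb E\,\nu^{-|J\cap J'|}}k\le\frac1k\sum_{l=0}^n\binom nl\Big(\frac n{d\nu}\Big)^l=\frac{(1+n/k)^n}k\le\frac ek.$$
The second inequality expands $(1+1/\nu)^{|J\cap J'|}$ over subsets of $J$.

By Cauchy–Schwarz and (13), $|\mathbb E\,\theta^\top\Delta(X')|\le7\tau^2ns\sqrt{K/k}$. Substituting into (14) and dividing by $n$ gives
$$\frac12\le\sqrt K\Big(\sqrt{\frac\nu n}+\frac{7\tau^2s}{\sqrt k}\Big),\qquad\text{so}\qquad\kappa_\tau\ge c_\tau\min\Big\{\frac s\nu,\frac k{s^2}\Big\}.$$

We always have $\kappa_1\ge1$, which also covers the case $s>\sqrt k$. Since $s/\nu=d\epsilon^2$ and $k/s^2=1/(k\epsilon^4)$, Theorem 5.3 follows. Taking $k=\sqrt d$ and $s=1$ proves the lower bound in Theorem 5.2(2). ∎
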